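\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\dna}{{\downarrow}}
\newcommand{\at}{@}
\newcommand{\bD}{\blacklozenge}
\newcommand{\bB}{\blacksquare}
\newcommand{\cl}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\SAT}[1][\F]{#1\text{-}\mathsf{SAT}}
\newcommand{\LOG}{\cl{LOGSPACE}}
\newcommand{\PS}{\cl{PSPACE}}
\newcommand{\TOW}{\cl{TOWER}}

\title{The Complexity of Satisfiability for the Unary and Disjunctive
Fragments of Hybrid Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Hybrid logic with the operators $\Diamond$, $\Box$, $\dna$ and $\at$ is
undecidable, and limiting its Boolean connectives has been studied as a way to
obtain tractable fragments.

We show that, over arbitrary and over transitive frames, every such fragment
with all four operators has a trivial or a \PS-hard satisfiability problem.
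Over both frame classes, the problem is \PS-complete if the only connective is
the constant ``false'' or negation, and \TOW-complete if the connectives are
``false'' and disjunction. Over arbitrary frames, a single occurrence of
disjunction already causes \TOW-hardness. These results refute two \LOG\ upper
bounds stated in the literature.
\smallskip

\keywordname\ hybrid logic, satisfiability, nonelementary complexity,
Post's lattice
\end{abstract}

\section{Introduction}

Hybrid logic lets a modal formula name the current state with the binder
$\dna$ and return to a named state with the operator $\at$. With both features,
satisfiability is undecidable over arbitrary frames \cite{BS95,ABM99} and over
transitive frames \cite{MSSW}. Decidable fragments have been found by limiting
the nesting of operators or the width of frames \cite{CF05}.

Meier, Mundhenk, Schneider, Thomas, Weber and Weiss \cite{MMSTWW} asked how much
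of this difficulty is due to the Boolean connectives, and studied the question
along Post's lattice; see \cite{BCGM26} for a recent survey of such
classifications. For the language with $\Diamond,\Box,\dna,\at$, their answer
has a tractable region at the bottom of the lattice. Theorem~3.17 of
\cite{MMSTWW} places satisfiability in \LOG\ if only negation and constants are
allowed. Theorem~3.13 does the same for disjunction and constants over
arbitrary frames, and the transitive case is left open. This picture agrees
with basic modal logic, where both fragments are tractable over arbitrary
frames \cite{BHSS06}. G\"oller et al.\ \cite{GMMSTW} later proved a
nonelementary lower bound for monotone hybrid logic over linear orders, using
conjunction, disjunction and state variables as atoms.

We show that the tractable region does not exist over arbitrary or transitive
frames, and we determine the complexity of the fragments in it
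(Table~\ref{tab}). Satisfiability is \PS-hard for a mere sequence of modal and
hybrid operators followed by the constant $0$. Such a formula has no atoms and
no binary connectives, and four state variables are enough. Consequently every
set of connectives gives a trivial or a \PS-hard problem. We prove a matching
upper bound, also in the presence of negation (Section~\ref{sec:unary}).

With disjunction and $0$, satisfiability is \TOW-complete, so it is decidable
but not in elementary time (Section~\ref{sec:or}). Over arbitrary frames the
threshold is sharp: among formulae built from the four operators, $0$ and
$\vee$, those without $\vee$ have a \PS-complete problem, and those with
\emph{one occurrence} of $\vee$ have a \TOW-complete one.

\begin{table}[tb]
\centering
\begin{tabular}{l|l|l|l}
Clones & Frames & Stated in \cite{MMSTWW} & This paper\\\hline
$\cl I_0,\cl I,\cl N_2,\cl N$ & \cl{all}, \cl{trans} & \LOG-complete
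  & \PS-complete\\
$\cl V_0,\cl V$ & \cl{all} & \LOG-complete & \TOW-complete\\
$\cl V_0,\cl V$ & \cl{trans} & \LOG-hard & \TOW-complete
\end{tabular}
\smallskip
\caption{Satisfiability with all of $\Diamond,\Box,\dna,\at$.}\label{tab}
\end{table}

By the space hierarchy theorem, it follows without any assumption that
Theorem~3.13 of \cite{MMSTWW} is false, and that Theorem~3.17 is false for
arbitrary and for transitive frames. The results of that paper on total frames,
on equivalence relations and on languages lacking $\Box$ or $\at$ are not
affected.

The hardness comes from boxes that are vacuously true for some choices of
earlier states and not for others. Such a box acts as the premise of a rule,
and we show how to chain many rules without conjunction. We build on several
known ideas. Encoding propositions by distances to dead ends goes back to
Halpern \cite{Hal95} and to Chagrov and Rybakov \cite{CR03}, who have all
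connectives available. Our first reduction uses Ladner's assignment trees
\cite{Lad77} in a Horn form; for Horn modal formulae see \cite{CL94}. The upper
bound for negation uses direct products in the manner of Horn \cite{Hor51}.

\section{Preliminaries}

\paragraph{Boolean Functions and Clones.}
Throughout, $B$ is a finite set of Boolean functions, and $[B]$ is the clone it
generates by composition and projections. We need the clones
\[
\begin{array}{lll}
\cl I_0=[\{0\}], & \cl N_2=[\{\neg\}], & \cl V_0=[\{\vee,0\}],\\
\cl I=[\{0,1\}],\quad & \cl N=[\{\neg,0,1\}],\quad & \cl V=[\{\vee,0,1\}],
\end{array}
\]
and the clone $\cl R_1$ of all $f$ with $f(1,\dots,1)=1$.

\paragraph{Hybrid Logic.}
The $B$-formulae are given by
\[
\varphi::=a\mid f(\varphi,\dots,\varphi)\mid\Diamond\varphi\mid\Box\varphi
\mid\dna x.\varphi\mid\at_t\varphi .
\]
Here $f\in B$, the atom $a$ is a proposition, nominal or state variable, $x$ is
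a state variable, and $t$ is a nominal or state variable. We use the usual
semantics on Kripke structures: nominals and state variables denote single
states, $\dna x$ assigns the current state to $x$, and $\at_t$ moves to the
state denoted by $t$.

A \emph{word} is a finite sequence of operators $\Diamond,\Box,\dna x.,\at_t$.
All of these are monotone. So if the truth of $\psi$ depends neither on the
current state nor on the variables bound by the word $\rho$, then
\begin{equation}\label{eq:split}
\rho\,\psi\;\equiv\;\rho\,0\vee(\rho\,1\wedge\psi).
\end{equation}

\paragraph{The Satisfiability Problem.}
In a frame $(W,R)$, let $R(w)$ be the set of successors of $w$. The frame is
\emph{total} if no $R(w)$ is empty. The letter $\F$ always stands for the class
\cl{all} of all frames or the class \cl{trans} of transitive frames. The problem
$\SAT(B)$ asks whether a $B$-formula is true at some state, under some
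assignment, in a structure over a frame in $\F$.

If $[B]\subseteq\cl R_1$, the problem is trivial, because every formula holds in
the reflexive singleton where all atoms are true \cite[Theorem~3.1]{MMSTWW}.
Otherwise $f(\dna z.z,\dots,\dna z.z)$ expresses $0$ for some $f\in B$.

\paragraph{Bounded Formulae.}
A first-order formula is \emph{bounded} if all its quantifiers have the form
$\exists y\in R(x)$ or $\forall y\in R(x)$. A hybrid formula translates in
polynomial time into a bounded formula with one free variable $x_0$, as follows.
Each modal operator becomes a quantifier with a new variable. The operators
$\dna$ and $\at$ are resolved by substitution, and nominals and state variables
used as atoms become equalities. Finally, the variables for the initial state,
the nominals and the free state variables are quantified existentially over
$R(x_0)$. The two formulae are equisatisfiable over $\F$, since we may add to any
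frame a new state that sees all old ones (a spy point \cite{BS95}).

A \emph{prefix} is a sequence
\[
\Pi=Q_1x_1\in R(x_{p(1)})\;\cdots\;Q_nx_n\in R(x_{p(n)})
\]
with $Q_k\in\{\exists,\forall\}$ and $0\le p(k)<k$. We write $\Pi_k$ for the part
starting at $Q_k$, and $\Pi[\theta]$ for $\Pi$ followed by $\theta$. In the
evaluation game, Eloise moves at $\exists$, Abelard moves at $\forall$, and a
player who cannot move loses. Equivalence~\eqref{eq:split} holds for prefixes
as well.

\paragraph{Complexity Theory.}
\TOW\ is the class of problems decidable in time bounded by a tower of
exponentials of elementary height \cite{Sch16}. We use elementary many-one
reductions for \TOW-hardness and logspace many-one reductions for
\PS-hardness.

\paragraph{Known results.}
Let $D_0=\{0,1\}$ and let $D_{k+1}$ be the power set of $D_k$. An
\emph{$\Omega$-sentence} has typed variables $x^k$ ranging over $D_k$, and is
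built with quantifiers and Boolean connectives from atoms $x^0=1$ and
$x^k\in y^{k+1}$. (Atoms of the first kind replace the customary constants of
type $0$.)

\begin{theorem}\label{thm:known}
\begin{enumerate}
\item Truth of prenex quantified Boolean formulae in conjunctive normal form is
\PS-complete \cite{SM73}.
\item Satisfiability for basic modal logic over $\F$ is in \PS\
\cite{Lad77,CZ97}.
\item Truth of $\Omega$-sentences is \TOW-hard \cite{Sta79,Mai92,Vor04}; see
\cite{CHHM22} for the formulation in terms of \TOW.
\end{enumerate}
\end{theorem}

\section{Results}

Section~\ref{sec:tools} provides two tools for the lower bounds. We then treat
the clones below \cl N in Section~\ref{sec:unary}, and the clones $\cl V_0$ and
\cl V in Section~\ref{sec:or}.

\subsection{How much can be said with ``false'' alone}\label{sec:tools}

Our first tool simulates propositions. The \emph{height} of a state is the
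supremum of the lengths of the paths starting there. Fix $M\ge1$ and call a state
\emph{tall} if its height is at least $M$. For $0\le m<M$, say that the
\emph{label} $q_m$ holds at $w$ if no successor of $w$ has height exactly $m$.
Labels are not atoms of the language. We access them through the words
\begin{align*}
\bD&=\Diamond\,\dna z.\Diamond^M\at_z, &
q_m?&=\dna z.\Diamond\,\dna z'.\Diamond^m\at_{z'}\Box^{m+1}\at_z,\\
\bB&=\Box\,\dna z.\Box^M\at_z, &
q_m!&=\dna z.\Box\,\dna z'.\Box^m\at_{z'}\Diamond^{m+1}\at_z .
\end{align*}
The variables $z,z'$ are reserved for these words. A valuation of
$q_0,\dots,q_{M-1}$ on a frame $(T,R)$ is \emph{graded} if there is a map
$\mu\colon T\to\{0,\dots,M\}$, non-increasing along $R$, such that $q_m$ holds at
$w$ iff $\mu(w)\le m$.

\begin{lemma}\label{lem:labels}
\begin{enumerate}
\item Let $z,z'$ not be free in $\psi$. Then $\bD\psi$ says that some tall
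successor satisfies $\psi$, and $\bB\psi$ says that all do. At tall states,
$q_m?\,\psi$ means $\neg q_m\vee\psi$, and $q_m!\,\psi$ means $q_m\wedge\psi$.
\item Every total frame $T$ with a valuation of $q_0,\dots,q_{M-1}$ is the
labelled subframe of tall states of some frame. If $T$ is transitive and the
valuation is graded, that frame can be chosen transitive.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) At a state of height at least $k$, both $\Diamond^k\at_t\chi$ and
$\Box^k\at_t\chi$ mean $\at_t\chi$. At other states the first is false and the
second is true. This gives the statements about $\bD$ and $\bB$. It also shows
that $q_m?\,\psi$ holds at $w$ iff some successor of height at least $m$ exists
such that its height is exactly $m$ or $w$ satisfies $\psi$. Likewise,
$q_m!\,\psi$ holds at $w$ iff, for each successor of height at least $m$, that
height exceeds $m$ and $w$ satisfies $\psi$. A tall $w$ has a successor of height
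at least $m$, and the statements follow.

(2) Add states $0,\dots,M-1$, with an edge from $i$ to $j$ whenever $i>j$. Add an
edge from $w\in T$ to $m$ whenever $q_m$ is false at $w$. State $m$ has height
$m$, and the states of $T$ have infinite height, so the tall states and their
labels are as required. In the graded case, $w$ sees $m$ iff $m<\mu(w)$, which
preserves transitivity. \qed
\end{proof}

Our reductions move only by $\bD$, $\bB$ and $\at$, and use labels only at tall
states. In their proofs, successors and paths therefore always refer to tall
states, and we describe a model by giving a total frame with a valuation.

The second tool replaces conjunction by concatenation. Call a sequence
$\rho_1,\dots,\rho_s$ of words \emph{safe} if the words contain no nominals, no
free variables and no occurrence of the variable $r$, and if
$\rho_1 1\wedge\dots\wedge\rho_{i-1}1\wedge\rho_i0$ is unsatisfiable for each $i$.

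\begin{lemma}\label{lem:chain}
If $\rho_1,\dots,\rho_s$ is safe and $\psi$ has no free variables, then
\[
\dna r.\,\rho_1\at_r\,\rho_2\at_r\cdots\rho_s\at_r\,\psi
\;\equiv\;\rho_1 1\wedge\dots\wedge\rho_s1\wedge\psi .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:split}, the left side is equivalent to
$\rho_10\vee(\rho_11\wedge(\rho_20\vee(\rho_21\wedge\cdots\psi)))$. Each
disjunct $\rho_i0$ contradicts the conjuncts preceding it and can be deleted.
\qed
\end{proof}

When we say that a word $\rho$ holds, we mean that $\rho\,1$ does.

\subsection{No binary connectives -- The clones \cl I and \cl N}
\label{sec:unary}

We begin with the lower bound, which covers every nontrivial clone.

\begin{theorem}\label{thm:hard}
$\SAT(B)$ is \PS-hard whenever $[B]\not\subseteq\cl R_1$. For $B=\{0\}$, this holds
already for formulae $\rho\,0$ with four state variables and no nominals.
\end{theorem}

\begin{proof}
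It suffices to prove the second statement. Take a quantified Boolean formula
with variables $p_1,\dots,p_n$, quantified in this order, and a matrix in
conjunctive normal form. Put $\ell_{2i-1}=p_i$ and $\ell_{2i}=\neg p_i$. Let
$M=4n+2$, and give the labels $q_{M-1},\dots,q_0$, in this order, the names
$t_0,o_0,\dots,t_{2n},o_{2n}$. An assignment will be a path $v_0,\dots,v_{2n}$
starting at a successor of the initial state. The label $t_k$ at $v_k$ marks
$\ell_k$ as true, and $o_k$ marks $v_k$ as being out of play.

For labels $a,b$ and a word $\sigma$ that is $t_k!$ or the empty word
$\varepsilon$, let
\[
S_k(\sigma,a,b)=\bB^{k}\,\dna y.\,\bD\,\sigma\,a?\,\at_y\,b! .
\]
This word says that each state $y$ reached in $k$ steps has a successor $v$
satisfying $\sigma$ such that $a$ fails at $v$ or $b$ holds at $y$. We list the
following words, in this order.
\begin{itemize}
\item[(A1)] $\bD\,o_{2n}!\,\bD^{2n}$.
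\item[(A2)] $\bB\,o_{2n}?\,\bB^k\,t_k!\,o_k!$ for $1\le k\le2n$.
\item[(A3)] $\bB\;\bB\tau_1\cdots\bB\tau_{2n}\;o_{2n}!$ for each clause. Here
$\tau_k=t_k?$ if the complement of $\ell_k$ is in the clause, and
$\tau_k=\varepsilon$ otherwise.
\item[(A4)] For $k=2i-1$ with $p_i$ existential: $S_k(\varepsilon,o_k,o_{k-1})$.\\
For $k=2i-1$ with $p_i$ universal: $S_k(t_k!,o_k,o_{k-1})$ and
$S_k(\varepsilon,t_k,o_{k-1})$.\\
For $k=2i$: $S_k(\varepsilon,o_k,o_{k-1})$ and $S_k(t_k!,o_k,t_{k-1})$.
\end{itemize}

The purpose of (A1) and (A2) is to make the list safe. Followed by $0$, the word
(A1) is unsatisfiable. Followed by $1$, it provides a path $w_0,\dots,w_{2n}$ with
$o_{2n}$ at $w_0$, and this path refutes $\rho\,0$ for each $\rho$ in (A2). By
(A2), all successors of $w_{k-1}$ satisfy $t_k$ and $o_k$. So the path passes
every test in (A3), and refutes $\rho\,0$ for these words too. Finally,
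$S_k(\sigma,a,b)\,0$ would require a successor of $w_{k-1}$ at which
$a\in\{t_k,o_k\}$ fails.

Let $\varphi$ be the formula that Lemma~\ref{lem:chain} forms from this list and
$\psi=\bD\,o_0?\,0$. It uses only the variables $r,y,z,z'$ and is computable in
logarithmic space.

\smallskip\noindent
\emph{Suppose that $\varphi$ has a model over some frame.} By $\psi$, the initial
state has a successor $v_0$ at which $o_0$ fails. We play the game of the
quantified Boolean formula for the existential player while extending a path.
Let $k=2i-1$, and suppose that $o_{k-1}$ fails at $v_{k-1}$.

If $p_i$ is existential, (A4) gives a successor $v_k$ at which $o_k$ fails, and we
set $p_i$ to the value of $t_k$ at $v_k$. If $p_i$ is universal, (A4) gives a
successor with $t_k\wedge\neg o_k$ and one with $\neg t_k$, and we choose $v_k$
according to the opponent's value. In both cases, $o_k$ fails at $v_k$ if $p_i=1$,
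and $t_k$ fails at $v_k$ if $p_i=0$. Hence one of the two words for $k+1$ gives a
successor $v_{k+1}$ at which $o_{k+1}$ fails and at which $t_{k+1}$ holds if
$p_i=0$.

At the end, $t_k$ holds at $v_k$ for every true literal $\ell_k$, and $o_{2n}$
fails at $v_{2n}$. By (A3), no clause is false. So the quantified Boolean formula
is true.

\smallskip\noindent
\emph{Suppose that the quantified Boolean formula is true.} Represent a winning
strategy by a tree with levels $0,\dots,2n$, whose nodes at level $k\ge1$ carry
the value of $\ell_k$. Thus a node at level $2i-2$ has two children if $p_i$ is
universal and one otherwise, and a node at an odd level has one child, with the
opposite value. The tree root carries $0$. A node at level $k$ gets the labels
$t_l,o_l$ for $l<k$, and also $t_k$ if it carries $1$. Put an initial state without
labels above the tree, and a reflexive state $\omega$ with all labels below the
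leaves. The transitive closure is a total frame with a graded valuation.

The tree root witnesses $\psi$. Since $\omega$ is the only state with $o_{2n}$,
(A1) and (A2) hold. A path of $2n+1$ steps from the initial state either ends in
$\omega$ or runs through a whole branch, and a branch fails some test of each
clause. So (A3) holds. For $S_k(\sigma,a,b)$, let $y$ be reached in $k$ steps. If
$b$ holds at $y$, take the successor $\omega$. Otherwise $y$ is at level exactly
$k-1$, and by construction it has a child that satisfies $\sigma$ but not $a$.
By Lemma~\ref{lem:labels}, $\varphi$ has a transitive model. \qed
\end{proof}

\subsubsection{The clone \cl I.}
A formula $\rho\,0$ translates into a formula $\Pi[\bot]$, whose game is decided
by the first player who cannot move. It turns out that each state affects the
game through one number per variable.

\begin{lemma}\label{lem:race}
Satisfiability of formulae $\Pi[\bot]$ over $\F$ is in \PS.
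\end{lemma}

\begin{proof}
Call $k\le n$ existential or universal according to $Q_k$, and call $n+1$
existential. Let $\prec$ list the existential indices in increasing order,
followed by the universal indices in decreasing order. The indices $\ge c$ form
a $\prec$-interval, which the map $s\mapsto\min(s,c)$ collapses to its element
$c$. So this map is monotone with respect to $\prec$. Here and below, $\min$
refers to the numerical order.

In a given frame, define functions $f_k$ ($0\le k\le n$) and $e_k$
($1\le k\le n$) on states by downward recursion on $k$. Put
\[
f_k(w)=\min\bigl(\{n+1\}\cup\{e_l(w)\mid p(l)=k\}\bigr).
\]
Put $e_k(w)=k$ if $R(w)=\emptyset$. Otherwise $e_k(w)$ is the $\prec$-greatest
element of $\{f_k(v)\mid v\in R(w)\}$ if $k$ is existential, and the
$\prec$-least if $k$ is universal. Note that $e_k(w)\ge k$.

\begin{claim}
$\Pi_{k+1}[\bot]$ holds of states $w_0,\dots,w_k$ iff the index
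\[
m_k=\min\bigl(\{n+1\}\cup\{e_l(w_{p(l)})\mid p(l)\le k<l\}\bigr)
\]
is universal.
\end{claim}

For $k=n$ both sides are false. To pass from $k$ to $k-1$, let $c>k$ be the
minimum of $n+1$ and all $e_l(w_{p(l)})$ with $p(l)<k<l$. Then
\[
m_k=\min(c,f_k(w_k))\qquad\text{and}\qquad m_{k-1}=\min(c,e_k(w_{p(k)})).
\]
If $w_{p(k)}$ has no successor, then $m_{k-1}=k$, and $\Pi_k[\bot]$ holds iff $k$
is universal. Otherwise, consider the set of all $s$ for which $\min(c,s)$ is
universal. It is upward closed under $\prec$. Hence it contains $f_k(w_k)$ for
some (all) $w_k\in R(w_{p(k)})$ iff it contains the $\prec$-greatest
($\prec$-least) of these values. This proves the claim.

So $\Pi[\bot]$ holds at $w$ iff $f_0(w)$ is universal. Introduce propositions
$E_{k,s}$ and $F_{k,s}$ for ``$e_k=s$'' and ``$f_k=s$''. The recursion defines
$F_{k,s}$ as a Boolean combination of the $E_{l,s'}$ with $l>k$, and $E_{k,s}$ as a
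Boolean combination of $\Diamond1$ and the $\Diamond F_{k,s'}$. Let $\delta$ be the
conjunction of these defining equivalences; it has polynomial size. If
$\bigwedge_{i=0}^n\Box^i\delta$ holds at $w$, then downward induction shows that
$F_{k,s}$ has its intended value within distance $k$ of $w$, and $E_{k,s}$ within
distance $k-1$. Therefore $\Pi[\bot]$ and the modal formula
\[
\textstyle\bigwedge_{i=0}^n\Box^i\delta\;\wedge\;
\bigvee_{s\text{ universal}}F_{0,s}
\]
are satisfiable in the same frames, and Theorem~\ref{thm:known} applies. \qed
\end{proof}

\subsubsection{The clone \cl N.}
Negation allows an inequality at the end of the prefix. We eliminate it by
considering separately each way in which Abelard could achieve equality.

\begin{lemma}\label{lem:neq}
Satisfiability of formulae $\Pi[x_a\ne x_b]$ over $\F$ is in \PS.
\end{lemma}

\begin{proof}
Let $Y$ be a finite tree with distinguished nodes $y_0,\dots,y_n$, not necessarily
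distinct, where $y_0$ is the root. Let $Y_k$ consist of $y_0,\dots,y_k$ and their
ancestors. We call $Y$ a \emph{plan} if $Y=Y_n$ and the following hold.
\begin{itemize}
\item[(P1)] For $k\ge1$, the node $y_k$ is a child of $y_{p(k)}$ if $\F=\cl{all}$,
and a proper descendant of $y_{p(k)}$ if $\F=\cl{trans}$.
\item[(P2)] If $Q_k=\exists$, then $y_k$ is a child of $y_{p(k)}$ and
$y_k\notin Y_{k-1}$.
\item[(P3)] $y_a=y_b$.
\end{itemize}
We identify isomorphic plans and use their nodes as new variables. The set
$Y_k\setminus Y_{k-1}$ is a path, possibly empty. Let $A_k$ quantify its nodes
universally from top to bottom, each over the successors of its parent. Let
${}^*$ replace each free $x_i$ by $y_i$. Put $\Psi_{n+1}=\bot$ and
\[
\Psi_k=\begin{cases}
\exists y_k\in R(y_{p(k)})\;\Psi_{k+1} & \text{if } Q_k=\exists,\\
\Pi_k^*[A_k\Psi_{k+1}] & \text{if } Q_k=\forall .
\end{cases}
\]
The free variables of $\Psi_k$ lie in $Y_{k-1}$. After renaming bound variables,
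$\Psi^Y:=\Psi_1$ is a prefix followed by $\bot$, with at most $n^2+|Y|$
quantifiers. Under any assignment to $Y_{k-1}$ that maps tree edges to edges of a
frame in $\F$, we have:
\begin{itemize}
\item[(i)] $(\Pi_k[x_a\ne x_b])^*$ implies $\Psi_k$. If $Q_k=\forall$, it also
implies $A_k\Psi_{k+1}$.
\item[(ii)] If $Q_k=\forall$, then $\Psi_k$ implies both $\Pi_k^*[\top]$ and
$A_k\Psi_{k+1}$.
\end{itemize}
We prove (i) by downward induction. For $k=n+1$ the premise is false by (P3),
and the existential step is immediate. In the universal step, every choice for
$A_k$ makes $y_k$ a successor of $y_{p(k)}$, by (P1). So $A_k\Psi_{k+1}$ holds by
induction. The premise also implies $\Pi_k^*[\top]$, and \eqref{eq:split} gives
$\Psi_k$. For (ii), monotonicity gives $\Pi_k^*[\top]$. If $A_k\Psi_{k+1}$ were
false, then $\Pi_k^*[\bot]$ would hold, and with it the premise of (i), which
is a contradiction.

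\begin{claim}
$\Pi[x_a\ne x_b]$ is satisfiable over $\F$ iff $\Psi^Y$ is so for every plan $Y$.
\end{claim}

One direction is (i) for $k=1$. For the other, choose for each plan $Y$ a frame
$K_Y\in\F$ and a state $w_Y$ satisfying $\Psi^Y$. Let $K$ be the direct product of
these frames, and let $w=(w_Y)_Y$. (An empty product is a reflexive singleton.)
Form the tree of all sequences $w,(v_1,i_1),\dots,(v_l,i_l)$, where
$w,v_1,\dots,v_l$ is a path in $K$ and $i_1,\dots,i_l\in\mathbb N$. Let $T$ be this
tree with the child relation if $\F=\cl{all}$, and with its transitive closure if
$\F=\cl{trans}$. For $s\in T$, let $s[Y]$ be the $Y$-coordinate of the last state
in $s$. The map $s\mapsto s[Y]$ preserves edges.

We give a winning strategy for Eloise on $T$, starting at $s_0=w$. Let
$s_0,\dots,s_k$ be the positions after round $k$, and let $Z_k$ consist of them
and their ancestors. Call $Y$ \emph{alive} if $(Y_k,y_0,\dots,y_k)$ is isomorphic
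to $(Z_k,s_0,\dots,s_k)$. Such an isomorphism is unique, and restricts to one for
each earlier round. Eloise maintains the following invariant.
\begin{itemize}
\item If $Y$ is alive, its formula $\Psi_{k+1}$ holds in $K_Y$ under the
isomorphism followed by $s\mapsto s[Y]$.
\item Otherwise, $\Pi_{k+1}[\top]$ holds in $K_Y$ of $s_0[Y],\dots,s_k[Y]$.
\end{itemize}
This is true for $k=0$. In an existential round $k$, the invariant provides a
witness in each $K_Y$. These witnesses form a successor $v$, in $K$, of the last
state of $s_{p(k)}$. Eloise extends $s_{p(k)}$ by $(v,i)$, with $i$ chosen so that
the new node is outside $Z_{k-1}$. By (P2), the plans that were alive stay alive,
and the invariant is kept. In a universal round, the invariant clearly persists
for plans that were not alive. For the others it follows from (ii): use
$A_k\Psi_{k+1}$ if the plan stays alive, and $\Pi_k^*[\top]$ if it does not.

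Hence Eloise can always move. If a complete play had $s_a=s_b$, then
$(Z_n,s_0,\dots,s_n)$ would itself be a plan that is alive, and the invariant
would assert $\bot$. This proves the claim.

It remains to bound the plans. For $\F=\cl{all}$ they have at most $n+1$ nodes.
For $\F=\cl{trans}$, suppose that a node $u$ is not distinguished and has exactly
one child $u'$. Let $u''$ be its parent. Then $u$ and $u'$ lie in the same set
$Y_k\setminus Y_{k-1}$, and $Q_k=\forall$. Contracting $u$ gives a plan $Y'$, and
replaces $\forall u\in R(u'')\,\forall u'\in R(u)$ by $\forall u'\in R(u'')$ in
$\Psi^Y$. Over transitive frames, $\Psi^{Y'}$ therefore implies $\Psi^Y$. So it
suffices to test plans in which every node is distinguished or branching. These
have at most $2n+1$ nodes. We enumerate them in polynomial space and apply
Lemma~\ref{lem:race} to each. \qed
\end{proof}

\begin{theorem}\label{thm:unary}
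$\SAT(B)$ is \PS-complete for $[B]\in\{\cl I_0,\cl I,\cl N_2,\cl N\}$ and
$\F\in\{\cl{all},\cl{trans}\}$.
\end{theorem}

\begin{proof}
Hardness is Theorem~\ref{thm:hard}. Each connective in $B$ is a constant, a
projection or a negated projection. Moving negations inwards, we obtain in
polynomial time a word followed by a constant or a literal. If this last part is
$1$, an atom or a negated proposition, a reflexive singleton is a model.
Otherwise the formula translates into $\Pi[\bot]$ or $\Pi[x_a\ne x_b]$, and
Lemma~\ref{lem:race} or Lemma~\ref{lem:neq} applies. \qed
\end{proof}

\subsection{The price of saying ``or'' -- The clone \cl V}\label{sec:or}

The proof of \cite[Theorem~3.13]{MMSTWW} assumes that a satisfiable formula stays
satisfiable when we keep just one suitable side of each disjunction. A
counterexample is
\[
\dna r.\Diamond\Diamond\,\at_r\Box\,(\Box0\vee\Diamond\,\at_r\Diamond\Box0).
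\]
It holds at the first state of a strict linear order with three elements, and
becomes unsatisfiable if either disjunct is deleted. Decidability can be
recovered by moving quantifiers inwards, as in the classical decision procedure
for monadic first-order logic.

\begin{lemma}\label{lem:upper}
$\SAT(B)$ is in \TOW\ for $[B]\subseteq\cl V$.
\end{lemma}

\begin{proof}
Rewrite each connective as a constant or as a disjunction of some of its
arguments. If an atom or the constant $1$ remains, a reflexive singleton is a
model. Otherwise the translation is a bounded formula whose only atom is $\bot$.

By induction, we turn each of its subformulae into a Boolean combination of
statements $\chi(x)$, meaning that $x$ satisfies the modal formula $\chi$. For a
quantifier $\exists y\in R(x)$, write its scope as
$\bigvee_i(\theta_i\wedge\chi_i(y))$ with $y$ not occurring in $\theta_i$. The
quantified formula is then equivalent to
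$\bigvee_i(\theta_i\wedge(\Diamond\chi_i)(x))$. Universal quantifiers are dual.
Each quantifier costs a bounded number of exponentials. We end with a single
statement $\chi(x_0)$, to which Theorem~\ref{thm:known} applies. \qed
\end{proof}

Both lower bounds start from the following routine encoding of sets as states.

\begin{lemma}\label{lem:omega}
From an $\Omega$-sentence $\sigma$ one can compute in elementary time an
equality-free bounded formula $\Theta(x_0)$ with unary predicates
$P_0,\dots,P_{e-1}$, $e\ge2$, such that the following hold.
\begin{enumerate}
\item If $\Theta$ is satisfiable, then $\sigma$ is true.
\item If $\sigma$ is true, then $\Theta$ holds at a state $w_0$ of a reflexive and
transitive structure $(W,R)$ with a map $\mu\colon W\to\{0,\dots,e\}$. This map is
non-increasing along $R$, $\mu(w_0)=e$, and $P_m$ holds at $w$ iff $m<\mu(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
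Let $d$ be the largest type in $\sigma$, and let $e=d+2$. Put $\tau_0=\neg P_1$, and
$\tau_k=P_k\wedge\neg P_{k+1}$ for $1\le k\le d$. In any structure, let
$\mathrm{val}_0(w)$ be the truth value of $P_0(w)$, and let
\[
\mathrm{val}_{k+1}(w)=\{\mathrm{val}_k(v)\mid v\in R(w),\ \tau_k(v)\}\in D_{k+1}.
\]
Equality and membership of values are expressed by
\begin{align*}
\mathrm{eq}_0(x,y)&=\bigl(P_0(x)\leftrightarrow P_0(y)\bigr),\\
\mathrm{in}_k(x,y)&=\exists u\in R(y)\,(\tau_k(u)\wedge\mathrm{eq}_k(x,u)),\\
\mathrm{eq}_{k+1}(x,y)&=\forall u\in R(x)\,(\tau_k(u)\to\mathrm{in}_k(u,y))\\
&\quad\wedge\forall u\in R(y)\,(\tau_k(u)\to\mathrm{in}_k(u,x)),
\end{align*}
with bound variables renamed as needed. Conjoin to $\sigma$ the true sentences
$\exists x^0(x=1)$ and $\exists x^0\neg(x=1)$ and, for each $k<d$,
\[
\exists y^{k+1}\forall x^k\,(x\notin y),\qquad
\forall y^{k+1}\forall x^k\exists v^{k+1}\forall u^k\,
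\bigl(u\in v\leftrightarrow(u\in y\vee u=x)\bigr).
\]
To obtain $\Theta$, let the quantifiers of type $k$ range over the elements of
$R(x_0)$ that satisfy $\tau_k$, and replace the atoms by $P_0$, $\mathrm{in}_k$ and
$\mathrm{eq}_k$.

In a model of $\Theta$, induction on $k$ with the added sentences shows that
$\mathrm{val}_k$ maps the range of the type-$k$ quantifiers onto $D_k$. This gives
(1). For (2), take the disjoint union of $D_0,\dots,D_d$ and $\{w_0\}$. Let each
set see its elements, let $w_0$ see everything, and close under reflexivity and
transitivity. Let $\mu$ be the identity on $D_0$, equal to $k+1$ on $D_k$ for
$k\ge1$, and equal to $e$ at $w_0$. Then $\tau_k$ defines $D_k$, and
$\mathrm{val}_k$ is the identity on it. \qed
\end{proof}

\subsubsection{Arbitrary frames.}
We now evaluate the whole quantifier-free part of $\Theta$ with one disjunction.
Eloise attaches to each variable the number of a row in a truth table. These
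numbers are all equal iff, for every threshold $t$, they are all at least $t$
\emph{or} all less than $t$.

\begin{theorem}\label{thm:one}
$\SAT[\cl{all}](\{\vee,0\})$ is \TOW-complete even for formulae with no atoms and
at most one occurrence of $\vee$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{lem:upper}. For hardness, take $\Theta$ from
Lemma~\ref{lem:omega} and bring it into prenex form $\Pi[\theta]$, with variables
$x_0,\dots,x_n$. The two forms agree at a state whenever all states within
distance $n$ of it have a successor.

A \emph{colour} is a subset of $\{P_0,\dots,P_{e-1}\}$. The truth of $\theta$
depends only on the colours of $x_0,\dots,x_n$. If no tuple of colours satisfies
$\theta$, output $0$. Otherwise list the satisfying tuples as $g^0,\dots,g^N$, with
a repetition if necessary to make $N\ge1$, and write $g^i=(g^i_0,\dots,g^i_n)$.

We use distinct labels $C_\gamma$ for the colours $\gamma$, and $U_t$, $G_{j,t}$,
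$L_{j,t}$ for $1\le t\le N$ and $0\le j\le n$. Let $M$ be their number. The labels
$G_{j,t}$ and $L_{j,t}$ will say that the row chosen for $x_j$ is at least $t$ and
less than $t$, respectively. Threshold $t$ is represented by the failure of $U_t$.
We let $G_{j,0}?$ and $L_{j,N+1}?$ denote the empty word. List the following
words, for all $0\le j,k\le n$, $0\le i\le N$, $1\le t\le N$ and colours
$\gamma\ne\gamma'$.
\begin{itemize}
\item[(B0)] $(\bD\,q_0!\cdots q_{M-1}!)^{n+2}$
\item[(B1)] $\bB^{k+1}\,\bD$
\item[(B2)] $\bB\,\bD\,U_1!\cdots U_{t-1}!\,U_{t+1}!\cdots U_N!$
\item[(B3)] $\bB^{k+1}\,\dna y.\,\bB\,G_{j,i}?\,L_{j,i+1}?\,\at_y\,C_{g^i_j}!$
\item[(B4)] $\bB\,\dna y.\,\bB^k\,C_\gamma?\,C_{\gamma'}?\,\at_y\,\bD\,
U_1!\cdots U_N!$
\end{itemize}
This list is safe. Indeed, (B0) followed by $0$ is unsatisfiable. Any later word
followed by $0$ says that no path of a certain length, at most $n+2$, passes
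certain tests, and the path provided by (B0) passes all tests. Now put
\begin{align*}
\beta_t&=\at_{c_0}G_{0,t}!\cdots\at_{c_n}G_{n,t}!\;\at_v\,U_t?,\\
\beta'_t&=\at_{c_0}L_{0,t}!\cdots\at_{c_n}L_{n,t}!\;\at_v\,U_t?,\\
\chi&=\at_{x_0}\bD\dna c_0.\cdots\at_{x_n}\bD\dna c_n.\;\at_{x_0}\bB\dna v.\,
(\beta_1\cdots\beta_N\,0\;\vee\;\beta'_N\cdots\beta'_1\,0).
\end{align*}
If $v$ satisfies $U_s$ for all $s\ne t$, then Lemma~\ref{lem:labels} gives the
following.
\begin{itemize}
\item[($*$)] The first disjunct holds iff $U_t$ fails at $v$ and $G_{j,s}$ holds at
$c_j$ for all $j$ and all $s\le t$. The second holds iff $U_t$ fails at $v$ and
$L_{j,s}$ holds at $c_j$ for all $j$ and all $s\ge t$.
\end{itemize}
Let $\widehat\Pi$ arise from $\Pi$ by replacing the $k$-th quantifier with
$\at_{x_{p(k)}}\bD\dna x_k.$ if it is existential, and with
$\at_{x_{p(k)}}\bB\dna x_k.$ otherwise. Let $\varphi$ be the formula that
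Lemma~\ref{lem:chain} forms from our list and
$\psi=\bD\dna x_0.\widehat\Pi\,\chi$. It is computable in elementary time and has
one occurrence of $\vee$.

\smallskip\noindent
\emph{Suppose that $\varphi$ has a model,} and let $w$ be the witness for $x_0$. By
(B1), all states within distance $n$ of $w$ have successors. So $\chi$ holds for
at least one choice of $x_1,\dots,x_n$. By ($*$), no successor of $w$ satisfies all
$U_t$. By (B4), each state within distance $n$ of $w$ therefore has at most one
label $C_\gamma$. Give it the colour $\gamma$ if it has this label, and colour all
remaining states arbitrarily. This interprets the predicates $P_m$.

We show that $\chi$ implies $\theta$ for all $x_1,\dots,x_n$ within distance $n$ of
$w$. Take the witnesses $c_0,\dots,c_n$. By (B2) and ($*$), for each $t$ either
every $c_j$ satisfies $G_{j,t}$, or every $c_j$ satisfies $L_{j,t}$. Let $i$ be the
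largest $t$ for which the first alternative holds, or $0$ if there is none. Then
every $c_j$ passes the tests $G_{j,i}?$ and $L_{j,i+1}?$. By (B3), $x_j$ has colour
$g^i_j$, so $\theta$ holds. Consequently $\Pi[\theta]$ and $\Theta$ hold at $w$ in the
structure of tall states, and $\sigma$ is true.

\smallskip\noindent
\emph{Suppose that $\sigma$ is true,} and take $(W,R)$ and $w_0$ from
Lemma~\ref{lem:omega}. Our states are the triples $(w,t,\kappa)$, where $w\in W$,
$1\le t\le N$, and $\kappa$ is either $\star$ or a pair $(j,i)$ with $0\le j\le n$
and $0\le i\le N$. There is an edge from $(w,t,\kappa)$ to $(w',t',\kappa')$ iff
$wRw'$ and, in case $\kappa'=(j,i)$, the colour of $w$ is $g^i_j$. The state
$(w,t,\kappa)$ has the label $C_\gamma$ for the colour $\gamma$ of $w$, and the
labels $U_s$ for $s\ne t$. If $\kappa=(j,i)$, it also has $G_{j,s}$ for $s\le i$ and
$L_{j,s}$ for $s>i$. Add a state $\omega$ that has all labels and sees only itself,
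and an unlabelled initial state that sees $\omega$ and $(w_0,1,\star)$.

The frame is total, and (B0)--(B2) hold. So does (B4), since only $\omega$ has two
colour labels and no triple sees it. A triple that passes the tests in (B3) has
$\kappa=(j,i)$; here we use that, as $N\ge1$, one of the two tests is nonempty.
Its predecessors have the label $C_{g^i_j}$, so (B3) holds as well.

For $\psi$, Eloise chooses $(w_0,1,\star)$ and follows her strategy for
$\Pi[\theta]$ in the first components, always using $\kappa=\star$. The resulting
tuple of colours is some $g^i$. She chooses each $c_j$ with third component
$(j,i)$. If Abelard then picks a state $v$ with second component $t$, then by
($*$) the first disjunct holds if $t\le i$, and the second holds if $t>i$. By
Lemma~\ref{lem:labels}, $\varphi$ is satisfiable. \qed
\end{proof}

\subsubsection{Transitive frames.}
The valuation in the last proof is not graded. For transitive frames we use a
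different idea, which needs more disjunctions. We simulate conjunction by a
connective that is correct only in certain models, and arrange that the formula
can be true only in those models.

\begin{lemma}\label{lem:trans}
$\SAT[\cl{trans}](\{\vee,0\})$ is \TOW-hard.
\end{lemma}

\begin{proof}
Take $\Theta$ from Lemma~\ref{lem:omega} in negation normal form, and let $M=e+1$.
We represent $P_m$ by the failure of $q_m$. The variable $r$ will name the initial
state. A \emph{pair} $(u,v)$ consists of a successor $u$ of $r$ and a successor $v$
of $u$. For formulae $\psi_1,\psi_2$ that depend neither on the current state nor
on the variable $u$, put
\[
\psi_1\sqcap\psi_2=\at_r\bB\,\dna u.\,\bB\,
(\at_u\,q_e!\,\psi_1\;\vee\;q_0!\cdots q_e!\,\psi_2).
\]
Let $H_1$ be the condition that some label fails at $v$ for some pair $(u,v)$. Let
$H_2$ be the condition that $q_e$ fails at $u$ for some pair $(u,v)$. If a pair
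exists, then
\begin{equation}\label{eq:and}
\psi_1\sqcap\psi_2\quad\text{implies}\quad
(\psi_1\vee\psi_2)\wedge(H_1\to\psi_1)\wedge(H_2\to\psi_2).
\end{equation}
The formula $\alpha_1=\at_r\bD\bD\,q_0?\,0$ implies $H_1$, and
$\alpha_2=\at_r\bD\dna u.\bD\,\at_u\,q_e?\,0$ expresses $H_2$. Assuming that $\Theta$
does not use the variables $r,u,z,z'$, define
\begin{align*}
P_m(y)^\circ&=\at_y\,q_m?\,0, &
(\neg P_m(y))^\circ&=\at_y\,q_m!\,\alpha_1,\\
(\theta_1\vee\theta_2)^\circ&=\theta_1^\circ\vee\theta_2^\circ, &
(\theta_1\wedge\theta_2)^\circ&=\theta_1^\circ\sqcap\theta_2^\circ,\\
(\exists y\in R(x)\,\theta)^\circ&=\at_x\bD\dna y.\theta^\circ, &
(\forall y\in R(x)\,\theta)^\circ&=\at_x\bD\,\at_x\bB\dna y.\theta^\circ .
\end{align*}
The reduction outputs
$\varphi=\dna r.\bD\bD\dna x_0.(\alpha_2\sqcap\Theta^\circ)$.

\smallskip\noindent
\emph{Suppose that $\varphi$ has a transitive model.} The witness for $x_0$ is the
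second component of a pair. By transitivity, successors of second components are
second components again. For every subformula $\theta$ of $\Theta$ and every
assignment of second components to its variables, we have:
\begin{itemize}
\item[(i)] $\theta^\circ$ implies $H_1$.
\item[(ii)] If $H_1$ and $H_2$ hold, then $\theta^\circ$ implies that $\theta$ holds
in the structure of tall states.
\end{itemize}
Both follow by induction on $\theta$. For literals they hold by the definitions of
$H_1$ and $\alpha_1$, and for conjunctions by \eqref{eq:and}. Disjunctions and
existential quantifiers are immediate. For a universal quantifier, (ii) is
immediate, and (i) holds because $\at_x\bD$ guarantees at least one instance.

Now apply \eqref{eq:and} to $\alpha_2\sqcap\Theta^\circ$. One of $\alpha_2$ and
$\Theta^\circ$ holds. If $\Theta^\circ$ does, then $H_1$ holds by (i), and so does
$\alpha_2$. Thus $H_2$ holds in either case. This gives $\Theta^\circ$, and then $H_1$
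by (i). By (ii), $\Theta$ is satisfiable, so $\sigma$ is true.

\smallskip\noindent
\emph{Suppose that $\sigma$ is true,} and take $(W,R)$, $\mu$ and $w_0$ from
Lemma~\ref{lem:omega}. Add states $s$ and $\omega$, each with the single successor
$\omega$, and an initial state that sees all other states. Let $\mu$ be $0$ at
$\omega$, and $e+1$ at $s$ and at the initial state. This is a total transitive
frame with a graded valuation, and on $W$ the label $q_m$ is the complement of
$P_m$.

The pair $(w_0,w_0)$ makes $\alpha_1$ true, and $(s,\omega)$ makes $\alpha_2$ true. In
every pair $(u,v)$, either $q_e$ holds at $u$, or $u=s$ and all labels hold at
$v=\omega$. So $\psi_1\wedge\psi_2$ implies $\psi_1\sqcap\psi_2$. By induction,
$\theta$ implies $\theta^\circ$ under assignments in $W$. Choosing $w_0$ for $x_0$
satisfies $\varphi$, and Lemma~\ref{lem:labels} gives a transitive model. \qed
\end{proof}

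Replacing $\vee$ and $0$ by fixed $B$-formulae costs at most one exponential.
Lemma~\ref{lem:upper}, Theorem~\ref{thm:one} and Lemma~\ref{lem:trans} therefore
give our last result.

\begin{theorem}
$\SAT(B)$ is \TOW-complete for $[B]\in\{\cl V_0,\cl V\}$ and
$\F\in\{\cl{all},\cl{trans}\}$.
\end{theorem}

\section{Conclusions}

For hybrid logic with $\Diamond,\Box,\dna,\at$ over arbitrary or transitive
frames, every restriction of the Boolean connectives leaves satisfiability
either trivial or at least as hard as for full basic modal logic. The nontrivial
unary fragments are \PS-complete, and the nontrivial disjunctive fragments are
\TOW-complete. For clones contained in neither \cl N nor \cl V, this paper
contributes only the inherited lower bounds.

None of our hardness proofs compares two states. They use only the ability to
return to an earlier state and the vacuous truth of a box at a dead end. These two
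features thus cause high complexity independently of the state variables used as
atoms in the classical undecidability proofs.

We leave two questions open. We do not know whether a bounded number of
disjunctions suffices for nonelementary complexity over transitive frames. Nor
do we know the least number of state variables for which
Theorem~\ref{thm:hard} holds.

\begin{thebibliography}{99}

\bibitem{ABM99} C.~Areces, P.~Blackburn, and M.~Marx.
A road-map on complexity for hybrid logics.
In \emph{Proc.\ CSL}, LNCS 1683, pages 307--321, 1999.

\bibitem{BHSS06} M.~Bauland, E.~Hemaspaandra, H.~Schnoor, and I.~Schnoor.
Generalized modal satisfiability. In \emph{Proc.\ STACS}, 2006.

\bibitem{BCGM26} N.~Bezhanishvili, B.~ten Cate, A.~Ganguly, and A.~Meier.
Modal fragments. arXiv:2603.05055, 2026.

\bibitem{BS95} P.~Blackburn and J.~Seligman. Hybrid languages.
\emph{J.\ Logic Lang.\ Inf.}, 4:251--272, 1995.

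\bibitem{CF05} B.~ten Cate and M.~Franceschet.
On the complexity of hybrid logics with binders.
In \emph{Proc.\ CSL}, LNCS 3634, pages 339--354, 2005.

\bibitem{CR03} A.~Chagrov and M.~Rybakov.
How many variables does one need to prove PSPACE-hardness of modal logics?
In \emph{Advances in Modal Logic 4}, 2003.

\bibitem{CZ97} A.~Chagrov and M.~Zakharyaschev. \emph{Modal Logic}.
Oxford University Press, 1997.

\bibitem{CL94} C.-C.~Chen and I-P.~Lin.
The computational complexity of the satisfiability of modal Horn clauses for
modal propositional logics. \emph{Theor.\ Comput.\ Sci.}, 129:95--121, 1994.

\bibitem{CHHM22} D.~Chistikov, C.~Haase, Z.~Hadizadeh, and A.~Mansutti.
Higher-order quantified Boolean satisfiability.
In \emph{Proc.\ MFCS}, LIPIcs 241, pages 33:1--33:15, 2022.

\bibitem{GMMSTW} S.~G\"oller, A.~Meier, M.~Mundhenk, T.~Schneider, M.~Thomas, and
F.~Wei\ss. The complexity of monotone hybrid logics over linear frames and the
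natural numbers. In \emph{Advances in Modal Logic 9}, 2012. arXiv:1204.1196.

\bibitem{Hal95} J.~Y.~Halpern.
The effect of bounding the number of primitive propositions and the depth of
nesting on the complexity of modal logic.
\emph{Artif.\ Intell.}, 75:361--372, 1995.

\bibitem{Hor51} A.~Horn.
On sentences which are true of direct unions of algebras.
\emph{J.\ Symb.\ Logic}, 16:14--21, 1951.

\bibitem{Lad77} R.~Ladner.
The computational complexity of provability in systems of modal propositional
logic. \emph{SIAM J.\ Comput.}, 6:467--480, 1977.

\bibitem{Mai92} H.~Mairson. A simple proof of a theorem of Statman.
\emph{Theor.\ Comput.\ Sci.}, 103:387--394, 1992.

\bibitem{MMSTWW} A.~Meier, M.~Mundhenk, T.~Schneider, M.~Thomas, V.~Weber, and
F.~Weiss. The complexity of satisfiability for fragments of hybrid logic ---
Part~I. arXiv:0906.1489, 2009. Theorem numbers refer to this version.

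\bibitem{MSSW} M.~Mundhenk, T.~Schneider, T.~Schwentick, and V.~Weber.
Complexity of hybrid logics over transitive frames. arXiv:0806.4130, 2008.

\bibitem{Sch16} S.~Schmitz. Complexity hierarchies beyond Elementary.
\emph{ACM Trans.\ Comput.\ Theory}, 8(1), 2016.

\bibitem{Sta79} R.~Statman.
The typed $\lambda$-calculus is not elementary recursive.
\emph{Theor.\ Comput.\ Sci.}, 9:73--81, 1979.

\bibitem{SM73} L.~Stockmeyer and A.~R.~Meyer.
Word problems requiring exponential time.
In \emph{Proc.\ STOC}, pages 1--9, 1973.

\bibitem{Vor04} S.~Vorobyov. The most nonelementary theory.
\emph{Inf.\ Comput.}, 190:196--219, 2004.

\end{thebibliography}
\end{document}
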